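# Iterated Conjugates of Representative Functions in General Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which of the successive conjugates of a representative function of a maximal monotone operator can dominate the duality pairing. In every nonreflexive real Banach space the only constraint is that domination by the conjugate of order $n+2$ implies domination by that of order $n$. Hence Gossez's type (D) can survive any prescribed finite number of extensions to higher duals and then fail. For linear relations, in contrast, type (D) of the operator and of its first extension implies type (D) of all further extensions.

*Mathematics Subject Classification:* 47H05, 46B10, 46N10, 49J35.

*Keywords and Phrases:* Maximal monotone operators, representative functions, type (D), higher duals, saddle functions, weak compactness.

## 1 Introduction

Fitzpatrick [9] showed that a maximal monotone operator $T$ on a Banach space $X$ is the set where a convex function $h$ on $X\times X^*$ touches the duality pairing from above. Outside reflexive space much depends on whether the conjugate $h^*$ still dominates the pairing on $X^*\times X^{**}$. Eberhard and Borwein [8, Cor. 12] asserted that it does for every Fitzpatrick function, and based a proof of the general sum theorem on this. The assertion is too strong. Marques Alves and Svaiter [14, 15, 16] later showed that the inequality characterises Gossez's type (D) [10], which fails for Gossez's skew operator on $\ell_1$ [11]. The sum theorem itself has now been disproved by Yang [18]; see also Boţ [5]. No result of [8] is used below.

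The step proposed in [8] can be repeated. If $h^*$ dominates the pairing, it represents a maximal monotone operator on $X^*$, and one may go on to $h^{**}$, $h^{***}$, and so forth. Since the step can fail, we ask: *which of these infinitely many inequalities imply which others, and do finitely many imply them all?*

Call the number of consecutive successful steps the *height* of $T$. Subdifferentials have infinite height. Height $0$ means that $T$ is not of type (D), and such operators are constructed in [3] on every space containing $c_0$, $\ell_1$, the James space or its dual. Bueno and Svaiter [6] found an operator of height $1$. We know of no earlier example, in any space, of finite height at least $2$. Gantmacher's theorem, by which weak compactness passes to all higher adjoints, might suggest that there is none.

We show in Theorem 15 that this suggestion is correct for linear relations, and that weak compactness is the reason. For general operators it fails completely. Theorem 12 states that, in every nonreflexive space, the orders of the conjugates that dominate the pairing can form any set $S$ of nonnegative integers with

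$$0\in S\qquad\text{and}\qquad n+2\in S\ \Longrightarrow\ n\in S\quad(n\ge0), \tag{1}$$

and no other set. The operator may be taken to have full domain and bounded range. In particular, every nonreflexive space carries operators of every height (Corollary 13).

## 2 Notations and Preliminaries

All Banach spaces are real, $B_X$ is the closed unit ball of $X$, and $\mathbb N=\{1,2,\dots\}$. Put $X_0:=X$ and $X_{n+1}:=X_n^*$, and regard $X_n$ as a subspace of $X_{n+2}$ by the canonical embedding. An element of an even dual can then be paired unambiguously with an element of an odd dual. We write $\langle\cdot,\cdot\rangle$ for this, with the arguments in either order.

On each product $X_n\times X_{n+1}$ we put $\pi(x,x^*):=\langle x,x^*\rangle$. The dual of this product is $X_{n+1}\times X_{n+2}$, with

$$\langle (x,x^*),(y^*,v)\rangle=\langle x,y^*\rangle+\langle x^*,v\rangle .$$

Conjugates are always taken on the whole dual space, so that $f^{**}$ is defined on the bidual. The indicator function of a set $T$ is $\delta_T$, and $\dagger$ exchanges the two entries of a pair.

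Operators are identified with their graphs. A point $z$ is *monotonically related* to $T$ if $\pi(z-z')\ge0$ for all $z'\in T$. The set $T\subseteq X\times X^*$ is *maximal monotone* if it coincides with the set of points of $X\times X^*$ monotonically related to it. It is then of *type (D)* if each point of $X^{**}\times X^*$ monotonically related to $T$ is the weak$^*\times$norm limit of a bounded net in $T$.

### 2.1 Representative Functions

**Definition 1** A *representative function* of a maximal monotone operator $T$ is a norm lower semicontinuous convex function $h\ge\pi$ on $X\times X^*$ with $T=\{h=\pi\}$. We put $h_0:=h$ and $h_{n+1}:=h_n^*$, so that $h_n$ is defined on $X_n\times X_{n+1}$, and

$$S(h):=\{n\ge0\mid h_n\ge\pi\}.$$

By the Fenchel–Moreau theorem $h_{n+2}$ extends $h_n$. Thus $S(h)$ always satisfies (1).

**Theorem 2 ([14, 15, 16])** *Let $h$ be a representative function of a maximal monotone operator $T$. Then $T$ is of type (D) if and only if $h^*\ge\pi$. In that case $T$ has a unique maximal monotone extension $\widetilde T\subseteq X^{**}\times X^*$, and $h^*$ is a representative function of $\widetilde T^{\,\dagger}$.*

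**Definition 3** Let $T_0:=T$ be maximal monotone. As long as $T_n\subseteq X_n\times X_{n+1}$ is of type (D), put $T_{n+1}:=(\widetilde{T_n})^{\dagger}$. The *height* of $T$ is the first $n$ for which $T_n$ is not of type (D), and is $\infty$ if there is no such $n$.

Note that $T_n^\dagger\subseteq T_{n+1}$. By Theorem 2 and induction, for every representative function $h$ of $T$,

$$T\text{ has height at least }n\iff\{0,\dots,n\}\subseteq S(h), \tag{2}$$

and in this case $T_n=\{h_n=\pi\}$.

### 2.2 Structure of the Paper and Flow of Logic

The main construction has four steps.

1. Section 3 gives rules for the biconjugates of Lipschitz convex functions. One of them is proved in the Appendix.
2. Section 4 attaches a maximal monotone operator to a monotone sequence $f_j\to f$ of such functions. All the conjugates of its representative function can be computed. They fall below the pairing only where the convergence $f_j\to f$ breaks down in a higher dual. Increasing sequences affect the odd conjugates, and decreasing sequences the even ones.
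3. Section 5 constructs sequences whose convergence survives a prescribed number of biconjugations. Each passage to the bidual adds one new limit point to a certain sequence of functionals, and a variation with a limited number of jumps can count these points.
4. Section 6 combines one sequence of each kind to prove Theorem 12.

The linear case is treated at the end of Section 6 and is independent of Sections 4 and 5.

## 3 Some Issues of Biconjugation

**Lemma 4** *Let $f,g$ be real-valued continuous convex functions on a Banach space $Y$, and let $U:Z\to Y$ be a bounded linear operator between Banach spaces.*

1. *The function $f^{**}$ extends $f$, and is $L$-Lipschitz if $f$ is. If $f\le g$ then $f^{**}\le g^{**}$.*
2. *We have $(f+g)^{**}=f^{**}+g^{**}$ and $(f\circ U)^{**}=f^{**}\circ U^{**}$.*
3. *Let $g_j$ be convex functions with a common Lipschitz constant and with $\sup_j|g_j(0)|<\infty$. If $\lambda_j\ge0$ are summable, then $(\sum_j\lambda_jg_j)^{**}=\sum_j\lambda_jg_j^{**}$.*
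4. *If $\rho=\operatorname{dist}(\cdot,U(rB_Z))$ with $r>0$, then $\rho^{**}=\operatorname{dist}(\cdot,U^{**}(rB_{Z^{**}}))$.*

**Proof.** Part 1 is standard; for the Lipschitz constant note that $\operatorname{dom}f^*\subseteq LB_{Y^*}$. Part 2 follows on conjugating the usual formulas [19, §2.8]

$$(f+g)^*=f^*\,\square\, g^*,\qquad (f\circ U)^*(z^*)=\inf\{f^*(y^*)\mid U^*y^*=z^*\}.$$

For part 3, split the series into a finite sum and a remainder, and apply part 2. The Lipschitz constant of the remainder and its value at $0$ both tend to zero. By part 1 its biconjugate tends to zero pointwise.

For part 4 we have $\rho^*=\delta_{B_{Y^*}}+r\|U^*\cdot\|$. So for $s\ge0$ the inequality $\rho^{**}(u)\le s$ means that $\langle y^*,u\rangle\le s\|y^*\|+r\|U^*y^*\|$ for all $y^*$. By separation this says that $u$ lies in the weak$^*$ compact convex set $sB_{Y^{**}}+U^{**}(rB_{Z^{**}})$. ∎

Biconjugation does not commute with arbitrary suprema, and our examples depend on this. It does commute with those of the following kind.

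**Lemma 5** *Let $Q$ be a countable compact Hausdorff space, and let $\gamma_q$, $q\in Q$, be convex functions on $Y$ with a common Lipschitz constant. Suppose that $q\mapsto\gamma_q(y)$ is continuous for each $y\in Y$. Then*

$$\Big(\max_{q\in Q}\gamma_q\Big)^{**}=\sup_{q\in Q}\gamma_q^{**}.$$

The proof is in the Appendix. Finite maxima are a special case.

Let $\mathcal D(Y)$ be the space of differences of Lipschitz convex functions on $Y$. By Lemma 4, the formula $\widehat{f-g}:=f^{**}-g^{**}$ defines an order-preserving linear map $p\mapsto\hat p$ from $\mathcal D(Y)$ to $\mathcal D(Y^{**})$. It fixes constants, and $\hat p$ extends $p$. If $p$ is convex then $\hat p=p^{**}$, and if $p$ is concave then $\hat p=-(-p)^{**}$.

We write $p^{[k]}\in\mathcal D(Y_{2k})$ for the result of applying this map $k$ times. Likewise $U^{[k]}$ denotes the adjoint of $U$ of order $2k$.

## 4 Conditions for a Conjugate to Dominate the Pairing

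By a *kernel* on $Y$ we mean a Lipschitz function $K:Y\times Y\to\mathbb R$ that is convex in the first variable and concave in the second. It is *skew* if $K(x,y)=-K(y,x)$. Its partial conjugate

$$h_K(x,x^*):=\sup_{y\in Y}\{\langle y,x^*\rangle+K(x,y)\}$$

is proper, convex and norm$\times$weak$^*$ lower semicontinuous. The passage from saddle functions to monotone operators is due to Rockafellar [17] and, for skew functions, to Krauss [13]. The next lemma is the elementary case that we need.

**Lemma 6** *Let $K$ be a skew kernel on $X$. Then $T(x):=\partial\big(K(\cdot,x)\big)(x)$ defines a maximal monotone operator with full domain and bounded range, and $h_K$ is a representative function of $T$.*

**Proof.** Since $K(\cdot,x)$ is convex, with a Lipschitz constant independent of $x$, the sets $T(x)$ are nonempty and uniformly bounded. As $K(x,x)=0$ we have $h_K\ge\pi$. Equality at $(x,x^*)$ means that

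$$K(y,x)\ge\langle y-x,x^*\rangle\quad\text{for all }y\in X, \tag{3}$$

that is, $x^*\in T(x)$. Adding two such inequalities shows that $T$ is monotone.

Let $(x,x^*)$ be monotonically related to $T$, and let $y\in X$. For $0<t<1$ put $x_t:=x+t(y-x)$ and choose $x_t^*\in T(x_t)$. Then

$$K(y,x_t)\ge(1-t)\langle y-x,x_t^*\rangle\ge(1-t)\langle y-x,x^*\rangle .$$

Letting $t\to0$ gives (3). ∎

We say that a Lipschitz function $K'$ on $Y^{**}\times Y^{**}$ *continues* a kernel $K$ on $Y$ if

- $K'(x,\cdot)=\widehat{K(x,\cdot)}$ for each $x\in Y$, and
- for each $v\in Y^{**}$ there is $p\in\mathcal D(Y)$ with $K'(\cdot,v)=\hat p$.

Thus $K'$ is obtained by extending first in the second variable and then in the first. Both conditions are preserved under sums.

**Lemma 7** *Suppose that $K'$ continues the kernel $K$. Then $K'$ is a kernel and $h_K^{**}=h_{K'}$. Moreover, for $x\in Y$ and $v\in Y^{**}$,*

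$$\inf_{x^*\in Y^*}(h_K-\pi)(x,x^*)=K(x,x),\qquad \inf_{y^*\in Y^*}(h_K^*-\pi)(y^*,v)=-K'(v,v). \tag{4}$$

**Proof.** Write $h=h_K$. Since $h(x,\cdot)=(-K(x,\cdot))^*$, the first condition gives

$$K'(x,v)=\inf_{x^*}\{h(x,x^*)-\langle x^*,v\rangle\}\qquad(x\in Y,\ v\in Y^{**}). \tag{5}$$

Taking $v=x$ yields the first formula in (4).

By (5), the restriction $p$ of $K'(\cdot,v)$ to $Y$ is convex, and $h^*(\cdot,v)=p^*$. The second condition therefore gives $K'(\cdot,v)=p^{**}$, that is,

$$K'(u,v)=\sup_{y^*}\{\langle y^*,u\rangle-h^*(y^*,v)\}\qquad(u,v\in Y^{**}). \tag{6}$$

This is convex in $u$, and it is concave in $v$ because $h^*$ is jointly convex. Taking $u=v$ yields the second formula in (4). Finally, for $\xi\in Y^{***}$, adding $\langle v,\xi\rangle$ to (6) and taking the supremum over $v$ gives $h_{K'}(u,\xi)=h^{**}(u,\xi)$. ∎

A *tower* over a skew kernel $K$ on $X$ is a sequence $K_0=K,K_1,K_2,\dots$ in which each term continues the preceding one. For $h=h_K$, Lemma 7 gives $h_{2k}=h_{K_k}$. Hence for $k\ge1$

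$$\begin{aligned}2k-1\in S(h)&\iff K_k(u,u)\le0\ \text{ for all }u\in X_{2k},\\ 2k\in S(h)&\iff K_k(u,u)\ge0\ \text{ for all }u\in X_{2k}.\end{aligned} \tag{7}$$

We now construct towers whose diagonals can be controlled.

**Definition 8** A *chain* on $X$ is an increasing or decreasing sequence $(f_j)_{j\ge1}$ of convex functions with a common Lipschitz constant, converging pointwise to a function $f$ with $\sup_{j,x}|f_j(x)-f(x)|<\infty$. Its *defects* are

$$D_k(u):=\lim_j\big|f_j^{[k]}(u)-f^{[k]}(u)\big|\qquad(u\in X_{2k}).$$

The limits exist by monotonicity. We have $D_0=0$, and $D_{k+1}$ extends $D_k$. The chain has *persistence* $m$ if $D_m$ vanishes identically and $D_{m+1}$ does not.

**Proposition 9** *Let $(f_j)$ be a chain on $X$. Put $\varepsilon=1$ if it is decreasing and $\varepsilon=-1$ if it is increasing. Then there is a tower $(K_k)$ over a skew kernel on $X$ such that, for all $k$ and all $u\in X_{2k}$,*

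$$\varepsilon K_k(u,u)\le0,\quad\text{with equality if and only if }D_k(u)=0 .$$

**Proof.** After scaling we may assume that $|f_j-f|\le1$. Redefine $f_1$, and define $f_0$, to be $f+\varepsilon$. Put $\phi_j:=\varepsilon(f_j-f)$. We keep the same letters for the extensions $f^{[k]}$ and $\phi_j^{[k]}$. On each $X_{2k}$ we then have

$$1=\phi_0=\phi_1\ge\phi_2\ge\dots\ge0,\qquad\lim_j\phi_j=D_k .$$

The function $f+\varepsilon D_k$ is convex and Lipschitz, so $D_k\in\mathcal D(X_{2k})$. For $k\ge1$ put

$$\eta_k:=D_k-\widehat{D_{k-1}}\in\mathcal D(X_{2k}).$$

Since $\phi_j\ge D_{k-1}$ on $X_{2k-2}$, we have $\phi_j\ge\widehat{D_{k-1}}$ on $X_{2k}$, and so $\eta_k\ge0$. Extend each $\eta_i$ to the higher even duals by repeated use of $p\mapsto\hat p$, again keeping its name. Then $D_k=\eta_1+\dots+\eta_k$ on $X_{2k}$.

For $u,v\in X_{2k}$ define

$$c_j(v):=\phi_{j-1}(v)-\phi_{j+1}(v)\ge0,\qquad \Gamma(u,v):=\sum_{j\ge1}c_j(v)\,\phi_j(u).$$

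We have $\sum_{j\ge1}c_j=2-2D_k$. The $j$-th term of $\Gamma(u,v)+\Gamma(v,u)$ is $s_j-s_{j+1}$, where $s_j:=\phi_j(u)\phi_{j-1}(v)+\phi_j(v)\phi_{j-1}(u)$. Therefore

$$\Gamma(u,v)+\Gamma(v,u)=2-2D_k(u)D_k(v). \tag{8}$$

Now set

$$K_k(u,v):=2f(u)-2f(v)+\varepsilon\Big(\Gamma(u,v)-1+2\sum_{1\le i<l\le k}\eta_i(u)\eta_l(v)\Big). \tag{9}$$

The function $\Gamma$ is Lipschitz in $u$, uniformly in $v$. By (8) the same is true with the variables exchanged. The $\eta_i$ are bounded and Lipschitz, so $K_k$ is Lipschitz. By (8),

$$K_k(u,u)=-\varepsilon\sum_{i=1}^k\eta_i(u)^2 .$$

As the $\eta_i$ are nonnegative with sum $D_k$, this is the required behaviour on the diagonal.

For $k=0$, identity (8) shows that $K_0$ is skew. Also

$$K_0(x,y)=\sum_{j\ge1}c_j(y)f_j(x)-2f(y)-\varepsilon$$

is convex in $x$. So $K_0$ is a skew kernel.

It remains to show that $K_{k+1}$ continues $K_k$. Fix $x\in X_{2k}$. By (8), on $X_{2k}$,

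$$\Gamma(x,\cdot)=2-2D_k(x)D_k-\sum_jc_j(x)\phi_j .$$

The series can be extended term by term, by part 3 of Lemma 4 applied to the convex functions $f+\varepsilon\phi_j$. Hence the image of this function under $p\mapsto\hat p$ takes, at $v\in X_{2k+2}$, the value

$$2-2D_k(x)\widehat{D_k}(v)-\Gamma(v,x)=\Gamma(x,v)+2D_k(x)\eta_{k+1}(v).$$

Here we used (8) at level $k+1$, together with $D_{k+1}(x)=D_k(x)$. Since $D_k(x)=\sum_{i\le k}\eta_i(x)$, the last term supplies exactly the summands with $l=k+1$ in (9). Thus $K_{k+1}(x,\cdot)=\widehat{K_k(x,\cdot)}$.

Finally fix $v\in X_{2k+2}$. By (9), $K_{k+1}(\cdot,v)$ is a linear combination of $1$, $f$, $\eta_1,\dots,\eta_k$ and $\sum_jc_j(v)\phi_j$; the function $\eta_{k+1}$ does not occur in the first variable. Each of these is of the form $\hat p$ with $p\in\mathcal D(X_{2k})$, the last by part 3 of Lemma 4. ∎

The operator of $K_0$ is $T(x)=\partial\big(\sum_jc_j(x)f_j\big)(x)$, in which the weights are frozen before the subdifferential is taken. Its nonsymmetric part comes from Gossez's form [11]: with $\lambda_j:=\phi_j-\phi_{j+1}$ one has $\Gamma(x,y)-1=\sum_{i,j}\operatorname{sgn}(i-j)\lambda_i(x)\lambda_j(y)$ on $X\times X$.

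## 5 Some Properties of Variation in Higher Duals

Throughout this section $X$ is nonreflexive. By James's criterion [12] there are bounded sequences $(x_n)$ in $X$ and $(a_t)$ in $X^*$ with

$$\langle x_n,a_t\rangle=1\ \text{ if }t\le n,\qquad\langle x_n,a_t\rangle=0\ \text{ if }t>n .$$

Let $Z:=\ell_1$, with unit vectors $e_n$, and define $U:Z\to X$ by $Ue_n=x_n$. Then $b_t:=U^*a_t\in\ell_\infty$ is the characteristic function of $\{t,t+1,\dots\}$. Every finite sum $\sum_t\pm(b_t-b_{t+1})$ has norm at most $1$, so $(b_t)$ is weakly Cauchy.

We take limits of this one sequence in successive duals, a device familiar from the study of quasi-reflexive spaces (compare [4]). For $l\ge0$ let $b_{\omega_l}$ be the weak$^*$ limit of $(b_t)$ in $Z_{2l+1}$, where the $\omega_l$ are new symbols. Let $I_k$ be the ordered set

$$1<2<3<\dots<\omega_k<\omega_{k-1}<\dots<\omega_0 .$$

In its order topology $I_k$ is countable and compact. The integers converge to $\omega_k$, and all other points are isolated. Each $z\in Z_{2k}$ has a *profile*

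$$p_z(t):=\langle z,b_t\rangle\qquad(t\in I_k),$$

which is continuous on $I_k$.

Fix an integer $d\ge1$, and let $\theta\in\{0,1\}$ be its parity. For a real function $p$ on an ordered set and a tuple $t=(t_1\le\dots\le t_r)$, put

$$\operatorname{var}(p;t):=|\theta-p(t_1)|+\sum_{i=2}^r|p(t_{i-1})-p(t_i)| .$$

For $x\in X$ and $1\le r\le d$, let $V_r(x)$ be the supremum of $\operatorname{var}(\langle x,a_\cdot\rangle;t)$ over nondecreasing $r$-tuples in $\mathbb N$. Put $V_0:=0$. Let $v_j(x)$ be the same supremum over the nondecreasing $d$-tuples with $t_1=j$, so that $V_d=\sup_jv_j$. All these functions are nonnegative, convex and $L$-Lipschitz, where $L:=2d\sup_t\|a_t\|$.

**Lemma 10** *The functions just defined have the following properties.*

1. *If $0\le k\le d-2$, then $\limsup_jv_j^{[k]}\le V_{d-1}^{[k]}$ on the range of $U^{[k]}$.*
2. *For $k=d-1$ there is $u\in U^{[k]}(dB_{Z_{2k}})$ such that $V_{d-1}^{[k]}(u)\le d-1$ and $v_j^{[k]}(u)=d$ for all $j$.*
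3. *For $k=d$ there is $u\in U^{[k]}(dB_{Z_{2k}})$ such that $V_d^{[k]}(u)=d$, while $V_{d-1}^{[k]}(u)\le d-1$ and $v_j^{[k]}(u)\le d-1$ for all $j$.*

**Proof.** We first claim that, for $k\ge0$, $z\in Z_{2k}$ and $1\le r\le d$,

$$V_r^{[k]}(U^{[k]}z)=\max_{t\in Q_k}\operatorname{var}(p_z;t), \tag{10}$$

where $Q_k$ is the countable compact set of nondecreasing $r$-tuples in $I_k$. By part 2 of Lemma 4 the left side is $(V_r\circ U)^{[k]}(z)$.

For $k=0$ the claim holds because integer tuples are dense in $Q_0$. Suppose it holds for $k$. For fixed $t\in Q_k$, the function $z\mapsto\operatorname{var}(p_z;t)$ is a finite maximum of continuous affine functions on $Z_{2k}$, so its biconjugate is given by the same expression on $Z_{2k+2}$. Lemma 5 then gives

$$(V_r\circ U)^{[k+1]}(z)=\sup_{t\in Q_k}\operatorname{var}(p_z;t)\qquad(z\in Z_{2k+2}).$$

Now $Q_k$ is dense in $Q_{k+1}$, as one sees on replacing the entries $\omega_{k+1}$ by a large integer. This proves (10). The same argument gives the corresponding formula for $v_j^{[k]}$, with $r=d$ and the restriction $t_1=j$.

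For part 1, take a $d$-tuple in $Q_k$ with $t_1=j$ and replace all its integer entries by $\omega_k$. The variation changes by at most $2d\sup_{n\ge j}|p_z(n)-p_z(\omega_k)|$, which tends to zero as $j\to\infty$. The new tuple has at most $k+1\le d-1$ distinct entries. Deleting a repeated entry leaves its variation unchanged, so this variation is at most $V_{d-1}^{[k]}(U^{[k]}z)$.

For the other two parts, let $u_i$, $i\ge1$, be a weak$^*$ cluster point of $(e_n)$ in $Z_{2i}$. Then $\langle u_i,b_t\rangle=1$ for every integer $t$. If $l\ge i$, then $u_i\in Z_{2l}$, and hence $\langle u_i,b_{\omega_l}\rangle=1$. If $l<i$, then $b_{\omega_l}$ belongs to $Z_{2i-1}$ and vanishes on every $e_n$, and hence $\langle u_i,b_{\omega_l}\rangle=0$. Consequently

$$z_k:=\sum_{i=1}^k(-1)^{i-1}u_i\in kB_{Z_{2k}}$$

has a profile with values in $\{0,1\}$. Its value at $\omega_l$ is the parity of $l$, and its value on $\mathbb N$ is the parity of $k$.

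Take $u=U^{[k]}z_k$. Every term of a variation is then $0$ or $1$, so $V_{d-1}^{[k]}(u)\le d-1$. If $k=d-1$, the tuple $(j,\omega_{d-2},\dots,\omega_0)$ has variation $d$, which proves part 2. If $k=d$, the tuple $(\omega_{d-1},\dots,\omega_0)$ has variation $d$, whereas the first term of the variation vanishes whenever $t_1\in\mathbb N$. This proves part 3. ∎

**Theorem 11** *Let $X$ be nonreflexive and let $m\ge0$ be an integer. Then $X$ carries both an increasing and a decreasing chain of persistence $m$. For each of them there is $R>0$ such that $D_k(u)=0$ whenever $k\ge0$, $u\in X_{2k}$ and $\|u\|\ge R$.*

**Proof.** With $d\ge1$ to be chosen below, put

$$\rho:=\operatorname{dist}(\cdot,U(dB_Z)),\qquad w:=V_{d-1}+2L\rho,\qquad\gamma_j:=\max\{w,v_j\}.$$

By Lemmas 4 and 5,

$$w^{[k]}=V_{d-1}^{[k]}+2L\operatorname{dist}\big(\cdot,U^{[k]}(dB_{Z_{2k}})\big),\qquad\gamma_j^{[k]}=\max\{w^{[k]},v_j^{[k]}\}.$$

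The function $\limsup_jv_j^{[k]}-V_{d-1}^{[k]}$ is $2L$-Lipschitz. For $k\le d-2$ it is nonpositive on $U^{[k]}(dB_{Z_{2k}})$, by part 1 of Lemma 10. Hence $\limsup_jv_j^{[k]}\le w^{[k]}$ everywhere, and so

$$\gamma_j^{[k]}\to w^{[k]}\ \text{ pointwise on }X_{2k}\qquad(0\le k\le d-2). \tag{11}$$

It follows that, for every $j$,

$$\Big(\sup_{i\ge j}\gamma_i\Big)^{[k]}=\sup_{i\ge j}\gamma_i^{[k]}\qquad(0\le k\le d-1). \tag{12}$$

Indeed, to pass from $k$ to $k+1$, apply Lemma 5 on $Q=\{j,j+1,\dots,\infty\}$, with $w^{[k]}$ as the function indexed by $\infty$. The continuity hypothesis is (11), and the extra function does not affect either supremum because $w\le\gamma_i$.

*The decreasing chain.* Take $d=m+2$ and $f_j:=\sup_{i\ge j}\gamma_i$. By (11) and (12) the limit is $f=w$, and $D_k=0$ for $k\le m$. At the point $u$ of part 2 of Lemma 10 we have $f_j^{[m+1]}(u)\ge d$ and $f^{[m+1]}(u)\le d-1$. So $D_{m+1}(u)\ge1$.

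*The increasing chain.* Take $d=m+1$ and $f_j:=\max_{i\le j}\gamma_i$. The limit is $f=\sup_i\gamma_i=\max\{w,V_d\}$. By Lemma 5 we have $f_j^{[k]}=\max_{i\le j}\gamma_i^{[k]}$ for all $k$, so (12) gives $D_k=0$ for $k\le m$. At the point $u$ of part 3 of Lemma 10 we have $f_j^{[m+1]}(u)\le d-1$ and $f^{[m+1]}(u)\ge d$. So $D_{m+1}(u)\ge1$.

In both cases the $f_j$ are $3L$-Lipschitz, and $f_j^{[k]}$ and $f^{[k]}$ lie between $w^{[k]}$ and $\max\{w^{[k]},V_d^{[k]}\}$. We have

$$V_d^{[k]}(u)\le1+L\|u\|\qquad\text{and}\qquad w^{[k]}(u)\ge2L(\|u\|-d\|U\|).$$

So the two bounds agree outside a ball whose radius does not depend on $k$. This gives the last assertion. It also shows that $f_j-f$ is uniformly bounded, as Definition 8 requires. ∎

## 6 Conditions for Finite and Infinite Height

We can now answer the question of the Introduction.

**Theorem 12 (Prescribed Conjugates)** *Let $X$ be a nonreflexive Banach space and let $S$ be a set of nonnegative integers. Then $S=S(h)$ for some representative function $h$ of some maximal monotone operator on $X$ if and only if $S$ satisfies (1). The operator can be chosen with full domain and bounded range, and $h$ can be chosen norm$\times$weak$^*$ lower semicontinuous.*

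**Proof.** Necessity was noted after Definition 1. Suppose that $S$ satisfies (1). Then there are $m_-,m_+\in\{0,1,\dots,\infty\}$ such that, for $k\ge1$,

$$2k-1\in S\iff k\le m_-,\qquad 2k\in S\iff k\le m_+ .$$

If $m_-$ is finite, take the increasing chain of persistence $m_-$ from Theorem 11, and let $(K_k^-)$ be its tower from Proposition 9. If $m_-=\infty$, put $K_k^-:=0$. In either case the diagonal $K_k^-(u,u)$ is nonnegative, and it vanishes identically exactly when $k\le m_-$.

In the same way a decreasing chain gives a tower $(K_k^+)$ whose diagonal is nonpositive and vanishes identically exactly when $k\le m_+$.

Translating a chain by a vector of $X$ translates all its defects by that vector. By the last assertion of Theorem 11 we may therefore arrange that $K_k^-(u,u)$ and $K_k^+(u,u)$ are never both nonzero.

Then $K_k:=K_k^-+K_k^+$ is a tower over the skew kernel $K:=K_0$. Its diagonal takes a positive value exactly when $k>m_-$, and a negative value exactly when $k>m_+$. By Lemma 6, $h_K$ represents a maximal monotone operator with full domain and bounded range. By (7), $S(h_K)=S$. ∎

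**Corollary 13 (Every Height Occurs)** *Let $n\ge0$ be an integer. A Banach space is nonreflexive if and only if it carries a maximal monotone operator $T$ of height exactly $n$. One may take $T$ with full domain and bounded range.*

**Proof.** If the space is nonreflexive, apply Theorem 12 with $S=\{0,\dots,n\}$ and use (2). If it is reflexive, so are all its duals, and every maximal monotone operator on them is of type (D). ∎

By (2), for such a $T$ *every* representative function, the Fitzpatrick function included, has its first $n$ conjugates above the pairing, while the next conjugate falls below it somewhere.

We turn to linear relations, where the outcome is quite different. Let $\beta$ be a bounded bilinear form on a Banach space $M$. Iterated weak$^*$ limits in the two possible orders give its two Arens extensions to $M^{**}\times M^{**}$ [1]. The form is *regular* if these agree, which happens exactly when the operator $A:M\to M^*$, $Az':=\beta(\cdot,z')$, is weakly compact. The common extension then corresponds to $A^{**}$. By Gantmacher's theorem [7, VI.4], regularity passes to this extension and to the transposed form. It also passes to restrictions to closed subspaces.

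For a closed subspace $T\subseteq X\times X^*$ we use the form

$$\beta_T\big((x,x^*),(y,y^*)\big):=\langle x,y^*\rangle .$$

The bidual of $T$ is its weak$^*$ closure $T^{\perp\perp}\subseteq X_2\times X_3$. Let $P:X_3\to X_1$ be restriction to $X$. At points $(u,\xi)$ and $(u',\xi')$ of $T^{\perp\perp}$, the two Arens extensions of $\beta_T$ take the values

$$\langle u,\xi'\rangle\qquad\text{and}\qquad\langle u,P\xi'\rangle . \tag{13}$$

**Lemma 14** *Let $T\subseteq X\times X^*$ be a closed monotone subspace and let $h:=\pi+\delta_T$. Then $h_2=+\infty$ off $T^{\perp\perp}$, and for $(u,\xi)\in T^{\perp\perp}$*

$$h_1(P\xi,u)\le h_2(u,\xi)=\tfrac12\big(\langle u,\xi\rangle+\langle u,P\xi\rangle\big). \tag{14}$$

**Proof.** The symmetric part of $\beta_T$ is bounded and positive semidefinite. So there are a Hilbert space $H$ and a bounded operator $W:T\to H$ with

$$\beta_T(z,z')+\beta_T(z',z)=2(Wz,Wz')_H .$$

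Let $z$, and then $z'$, tend weak$^*$ to $(u,\xi)$. This gives

$$\langle u,\xi\rangle+\langle u,P\xi\rangle=2\|W^{**}(u,\xi)\|^2 .$$

The value of $h_1$ at a functional depends only on the restriction of that functional to $T$. Hence $h_2=+\infty$ off $T^{\perp\perp}$. On $T^{\perp\perp}$ it is the biconjugate of $\|W\cdot\|^2$, which equals $\|W^{**}\cdot\|^2$ by part 2 of Lemma 4. This proves the equality in (14).

By monotonicity, $h_1(x^*,x)\le h(x,x^*)$ on $X\times X^*$. Thus $(u,\xi)\mapsto h_1(P\xi,u)$ is a weak$^*$ lower semicontinuous convex function on $X_2\times X_3$ that lies below $h$ on $X\times X^*$. The largest such function is $h_2$. ∎

**Theorem 15 (Linear Relations)** *For a maximal monotone linear relation $T$ on any Banach space the following are equivalent.*

1. *$T$ has height at least $2$.*
2. *$T$ is of type (D) and $\beta_T$ is regular.*
3. *$T$ has infinite height.*

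*In particular the height of $T$ is $0$, $1$ or $\infty$.*

**Proof.** We use the representative function $h:=\pi+\delta_T$. Clearly 3 implies 1.

Assume 1, so that $h_1\ge\pi$ and $h_2\ge\pi$. Let $(u,\xi)\in T^{\perp\perp}$. By (14), the number $h_2(u,\xi)$ dominates both $\langle u,\xi\rangle$ and $\langle u,P\xi\rangle$, and it is also their mean. Therefore

$$h_2(u,\xi)=\langle u,\xi\rangle\qquad\text{and}\qquad h_1(P\xi,u)=\langle u,P\xi\rangle .$$

Thus $T_2=T^{\perp\perp}$ and $(P\xi,u)\in T_1$. Since $T_1^\dagger\subseteq T_2$, we obtain $(u,P\xi)\in T^{\perp\perp}$, and hence $(0,\xi-P\xi)\in T^{\perp\perp}$.

The subspace $T^{\perp\perp}=T_2$ is monotone. So for each of its points $(u',\xi')$ and every real $s$,

$$\langle u',\xi'+s(\xi-P\xi)\rangle\ge0 .$$

This forces $\langle u',\xi\rangle=\langle u',P\xi\rangle$. By (13), $\beta_T$ is regular, and 2 holds.

Assume 2. By (13) and Lemma 14,

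$$h_2=\pi+\delta_{T^{\perp\perp}}. \tag{15}$$

By Theorem 2, $T_1$ is of type (D) and $T_2=T^{\perp\perp}$. The set $T^{\perp\perp}\cap(X_2\times X_1)$ is monotone and contains $T_1^\dagger$, so it equals $T_1^\dagger$ by maximality of $T_1$. In particular $T_1$ is linear.

The form $\beta_{T_1}$ is the transpose of a restriction of the common Arens extension of $\beta_T$, so it is regular. Thus $T_1$ again satisfies 2. By induction so does every $T_n$, which gives 3. ∎

All three values occur, as is shown by Gossez's operator [11], the linear example of Bueno and Svaiter [6], and the zero operator.

Bauschke and Borwein [2] characterised type (D) for bounded monotone linear operators by monotonicity of the adjoint. One level higher the condition becomes weak compactness.

**Corollary 16 (Weak Compactness)** *A bounded monotone linear operator $A:X\to X^*$ has height at least $2$ if and only if it is weakly compact, and its height is then infinite.*

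**Proof.** The graph $T$ of $A$ is isomorphic to $X$, and $\beta_T$ becomes the form $\langle x,Ay\rangle$. So $\beta_T$ is regular exactly when $A$ is weakly compact. By Theorem 15 it remains only to recall why a weakly compact $A$ is of type (D).

The derivation of (15) used only regularity, and $T^{\perp\perp}$ is the graph of $A^{**}$. For $(y^*,v)\in X_1\times X_2$, the Fenchel inequality therefore gives

$$h_1(y^*,v)\ge\langle y^*,v\rangle+\langle v,A^{**}v\rangle-h_2(v,A^{**}v)=\langle y^*,v\rangle .$$

Now apply Theorem 2. ∎

## 7 Appendix

We prove Lemma 5. The argument is the usual separation proof of the formula for the conjugate of a maximum over a compact index set. Countability makes the resulting measure atomic.

**Proof of Lemma 5.** Put $g:=\max_q\gamma_q$. Clearly $g^{**}\ge\sup_q\gamma_q^{**}$. Let $\ell=\langle\cdot,y^*\rangle-r$ be a continuous affine minorant of $g$, and consider

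$$\mathcal W:=\{\psi\in C(Q)\mid\text{there is }y\in Y\text{ with }\psi(q)\ge\gamma_q(y)-\ell(y)\text{ for all }q\in Q\}.$$

This set is convex, and it contains the function $q\mapsto\gamma_q(y)-\ell(y)$ for each $y\in Y$. Since $\ell\le g$, it is disjoint from the open convex cone of strictly negative functions. Separation gives a probability measure $\mu$ on $Q$ that is nonnegative on $\mathcal W$. As $Q$ is countable, this yields

$$\ell\le\sum_{q\in Q}\mu(\{q\})\,\gamma_q\quad\text{on }Y .$$

By parts 1 and 3 of Lemma 4, for every $u\in Y^{**}$,

$$\langle y^*,u\rangle-r\le\sum_{q\in Q}\mu(\{q\})\,\gamma_q^{**}(u)\le\sup_{q\in Q}\gamma_q^{**}(u).$$

The supremum of the left side over all such $\ell$ is $g^{**}(u)$. ∎
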